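\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dt}{\delta t}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{A short proof, with a correction, of the error bounds\\
for learning by partial evolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The macroscopic dynamics of a large stochastic system can be learned from simulations that advance one randomly chosen patch at a time.
The main theorem of Chen, Huang, Novoselov and Li states that the drift and diffusion learned in this way agree with those learned from full simulations, up to an error of the order of the time step.
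In this work, we replace its variational proof by a short comparison of scalar variances.
We obtain the drift bound at full strength, with a smaller constant.
The diffusion bound cannot be proved as printed, because it is false, as we show on two systems with two sites each.
We prove it with the two missing terms restored.
This gives the intended first-order rate when the patch drifts are bounded and the additivity error of the observable is controlled in absolute mean.
For irreducible finite-state chains that satisfy the original assumptions at all states and all small time steps, both conditions hold automatically.
\end{abstract}

\maketitle

\section{Introduction}

A few collective variables often suffice to describe a system with many interacting sites.
A common way to learn their evolution is to fit a stochastic differential equation (SDE) to short simulations by maximizing the Euler--Maruyama likelihood~\cite{dietrich,han}.
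Each training pair then requires a step of the entire system, which is costly when the system is large.

Two recent methods reduce this cost.
Chen and Li~\cite{chenli} train on the forces at a random subset of coordinates, but treat only deterministic dynamics.
For stochastic dynamics, Chen, Huang, Novoselov and Li~\cite{source} advance one of $K$ patches and multiply the covariance in the likelihood by $K$.
Their Theorem~1 bounds the resulting errors in drift and diffusion.
Its proof, the only one we know, computes the first and second variations of two functionals.
It then expands several differently centered outer products and estimates the terms one by one.
Can the factor $K$ be explained without these computations?

In this work, we derive it from one observation.
The variance of an average of $K$ increments is a double sum, whose diagonal is exactly $1/K$ times the variance of a randomly chosen increment.
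Off the diagonal, independence removes the noise and leaves only products of drifts.
A Lipschitz estimate handles all remaining errors.

The argument also shows that the theorem needs a correction, so we state at the outset what is proved.
Unique minimizers exist and satisfy the drift bound whenever the losses have finite minima.
The diffusion bound with the printed dependence of its constant is false, and so is the claim that exact patch simulation gives exactly the right diffusion.
We prove corrected forms of both and show that neither added term can be dropped.

The tools are classical.
The Gaussian loss is the score of Dawid and Sebastiani~\cite{dawid,gneiting}, and we minimize it by the eigenvalue argument familiar from normal maximum likelihood~\cite{anderson}.
Our variance identity is a conditional form of the comparison between stratified and simple random sampling~\cite{cochran}.
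The use of total variation to compare patch moments comes from Ref.~\cite{source}.
No result from these works is assumed.

Section~\ref{sec:method} gives the setting and the theorem, and Sec.~\ref{sec:results} gives the counterexamples.
Appendix~\ref{app:notation} lists the notation.
The whole proof of the theorem is in Appendix~\ref{app:proof}.

\section{METHODOLOGY}\label{sec:method}

We work in the setting of Ref.~\cite{source}.
A Markov process lives on a lattice divided into $K$ patches of equal size, and $x_k$ is the restriction of a state $x$ to patch $k$.
An encoder $\varphi$ maps both full states and patch states to $\mathbb{R}^d$.
A snapshot $x$ is drawn from a distribution $D$, and $z=\varphi(x)$ is its latent state.
The time step $\dt>0$ is fixed.
Subscripts on $\E$, $\Var$ and $\Cov$ denote conditioning.
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm.

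\paragraph*{Partial evolution scheme.}
Let $x'$ be the state reached from $x$ after time $\dt$ under the full dynamics, and let $\hat q_k(\cdot\mid x)$ be the law of $x'_k$.
Define
\begin{equation}
\begin{aligned}
Y&=\varphi(x')-\varphi(x), &\quad Y_k&=\varphi(x'_k)-\varphi(x_k),\\
\bar Y&=\tfrac1K\textstyle\sum_k Y_k, & R&=Y-\bar Y .
\end{aligned}
\end{equation}
The closure coordinates of $\varphi$ are patch averages by construction, so $R$ is precisely the macroscopic increment error of Ref.~\cite{source}.

Partial evolution picks an index $I$ uniformly from $\{1,\dots,K\}$, independently of $(x,x')$.
A local simulator then draws a new patch state $x''\sim q_I(\cdot\mid x)$, and the recorded increment is
\begin{equation}
W=\varphi(x'')-\varphi(x_I).
\end{equation}

\paragraph*{Macroscopic dynamics derivation.}
With $\mathcal N$ the Gaussian density, the full and partial losses are
\begin{equation}
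\begin{aligned}
\mathcal L[\mu,\Sigma]&=\E\,\E_z\bigl[-2\log\mathcal N(Y;\mu(z)\dt,\Sigma(z)\dt)\bigr],\\
\mathcal L_p[\mu,\Sigma]&=\E\,\E_z\bigl[-2\log\mathcal N(W;\mu(z)\dt,K\Sigma(z)\dt)\bigr].
\end{aligned}
\end{equation}
They are minimized over measurable $\mu$ and positive definite $\Sigma$, and functions that agree almost surely are identified.
Throughout, we assume that the noise is nondegenerate:
\begin{equation}\label{eq:nondeg}
\E\log\det\Cov_z V>-\infty\quad\text{for } V=Y,W.
\end{equation}
This is implicit in Ref.~\cite{source}, where the optimal covariances are inverted.
It costs no generality, since without it one of the losses is unbounded below (Appendix~\ref{app:additional}).

\paragraph*{Theoretical justification.}
The assumptions of Ref.~\cite{source} are as follows, for constants $M>0$ and $C_1,C_2\ge0$.
\begin{itemize}
\item[(A1)] $Y_j$ and $Y_k$ are independent given $x$, for $j\ne k$.
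\item[(A2)] $|\varphi|\le M$.
\item[(A3)] $|q_k(F\mid x)-\hat q_k(F\mid x)|\le C_1\dt^2$ for every patch $k$ and event $F$.
\item[(A4)] $|\E_xR|\le C_2\dt^2$.
\end{itemize}
The theorem printed there asserts that the minimizers of $\mathcal L$ and $\mathcal L_p$ are unique and differ by at most a multiple of $\dt$ that depends only on $C_1,C_2,M$.
It also asserts that they coincide if $q=\hat q$.

To state what holds, we introduce the patch drifts $b_k=\E_xY_k/\dt$, their average $\bar b=\frac1K\sum_kb_k$, and
\begin{equation}\label{eq:Gamma}
\Gamma=\Cov_z\bar b-\tfrac1K\Cov_zb_I .
\end{equation}

\begin{theorem}\label{thm:main}
Assume \textup{(A1)--(A4)}.
Then $\mathcal L$ and $\mathcal L_p$ have unique minimizers $(\mu^*,\Sigma^*)$ and $(\mu^\dagger,\Sigma^\dagger)$, and almost surely
\begin{align}
|\mu^*-\mu^\dagger|&\le(2MC_1+C_2)\,\dt,\label{eq:drift}\\
\|\Sigma^*-\Sigma^\dagger-\Gamma\dt\|&\le\frac{16M^2C_1}{K}\dt+\frac{8M}{\dt}\E_z|R|.\label{eq:diffusion}
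\end{align}
In particular, if $|b_k|\le B$ for all $k$ and \textup{(A4)} holds in the form $\E_x|R|\le C_2\dt^2$, then
\begin{equation}\label{eq:rate}
\|\Sigma^*-\Sigma^\dagger\|\le\Bigl(\frac{16M^2C_1}{K}+8MC_2+B^2\Bigr)\dt .
\end{equation}
If $q=\hat q$ and $R=0$, then $\mu^*=\mu^\dagger$ and $\Sigma^*-\Sigma^\dagger=\Gamma\dt$.
\end{theorem}

The terms absent from the printed statement are those involving $\Gamma$ and $\E_z|R|$.
The other constants improve on those in Ref.~\cite{source}, which are $4MC_1+C_2$ for the drift and $64M^2C_1/K+16MC_2$ for the diffusion, the latter with an $O(\dt^3)$ remainder.

Theorem~\ref{thm:main} uses the assumptions at a single value of $\dt$.
If (A4) is read as an order of accuracy, valid for all small steps, it often needs no strengthening.

\begin{corollary}\label{cor:markov}
In Theorem~\ref{thm:main}, suppose that the process is time-homogeneous and runs in continuous time, and that \textup{(A4)} holds from every state for all sufficiently small steps.
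Then Eq.~\eqref{eq:drift} holds with $C_2=0$, so $q=\hat q$ implies $\mu^*=\mu^\dagger$.
If, in addition, $D$ is absolutely continuous with respect to a stationary distribution, then $R=0$.
In particular, for an irreducible finite-state chain in which each patch changes at total rate at most $r$,
\begin{equation}\label{eq:finite}
\|\Sigma^*-\Sigma^\dagger\|\le\Bigl(\frac{16M^2C_1}{K}+4M^2r^2\Bigr)\dt .
\end{equation}
\end{corollary}

Theorem~\ref{thm:main} is proved in Appendix~\ref{app:proof} and Corollary~\ref{cor:markov} in Appendix~\ref{app:additional}.

\section{RESULTS}\label{sec:results}

We now show that both corrections are necessary.
Each example has $K=2$ patches of one site, the sites evolve independently, and the local simulator is exact.
Thus (A1) holds and $q=\hat q$.
We use only the formulas $\Sigma^*=\Var_zY/\dt$ and $\Sigma^\dagger=\Var_zW/(2\dt)$ from Eq.~\eqref{eq:minimizers}.

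\subsection{Independent spins}

Let two spins in $\{-1,1\}$ each flip at rate $r>0$.
Let $\varphi$ be the mean spin and let $D$ be uniform.
For $r=1/2$, this is the Glauber dynamics of Ref.~\cite{source} at infinite temperature.
Since $R=0$, assumptions (A1)--(A4) hold for every $\dt$, with $M=1$ and arbitrary $C_1,C_2$.

After time $\dt$, a spin has the opposite sign with probability $p=(1-e^{-2r\dt})/2$.
At $z=\pm1$, the variances of $Y$ and $W$ are $2p(1-p)$ and $4p(1-p)$.
At $z=0$, $Y$ is the difference of two independent Bernoulli$(p)$ variables, while $W$ takes each of the values $\pm2$ with probability $p/2$ and is otherwise zero.
Their variances are $2p(1-p)$ and $4p$.
Hence Eq.~\eqref{eq:nondeg} holds, and
\begin{equation}
\Sigma^\dagger(0)-\Sigma^*(0)=\frac{2p^2}{\dt}\sim2r^2\dt\qquad(\dt\to0).
\end{equation}
The diffusions differ although $q=\hat q$.
Since $r$ is arbitrary, no constant depending only on $C_1,C_2,M$ can bound their difference divided by $\dt$.
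The term $4M^2r^2$ in Eq.~\eqref{eq:finite} is therefore optimal up to a factor of two.

In Appendix~C of Ref.~\cite{source}, this contribution is lost where the patch average of a squared deviation is bounded by the square of the averaged deviation.

\subsection{An observable with a bond between patches}

Let two sites take values in $\{-1,0,1\}$.
A site leaves $0$ at rate one, moves to either sign with equal probability, and then stays there.
Take the energy density
\[
\varphi(s)=s,\qquad\varphi(s_1,s_2)=\tfrac12(s_1+s_2+s_1s_2).
\]
The sites are independent martingales, so $b_k=0$.
Their product is also a martingale, and $R$ is half its increment, so $\E_xR=0$.
Thus (A1)--(A4) hold from every state and for every $\dt$, with $M=3/2$ and arbitrary $C_1,C_2$.

Let $D$ be concentrated at $(1,0)$.
The new value $\xi$ of the second site has mean zero and variance $p=1-e^{-\dt}$.
We have $Y=\xi$, whereas $W$ is distributed as $\xi$ if $I=2$ and is zero if $I=1$.
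Their variances are $p$ and $p/2$, which gives
\begin{equation}
\Sigma^*-\Sigma^\dagger=\frac{3p}{4\dt}\longrightarrow\frac34\qquad(\dt\to0).
\end{equation}
Under the printed assumptions, the diffusion error thus need not tend to zero, even when $\Gamma=0$.
The corresponding step of Ref.~\cite{source} estimates the covariance of $\bar Y$ and $R$ through $|\E_xR|$, which does not control it.

\section{DISCUSSION}

The factor $K$ in the partial loss matches the diagonal of a variance exactly.
Using this fact directly removes most of the earlier proof.
One algebraic identity replaces the four variations and gives global uniqueness for both losses.
Projection onto a unit vector makes the error estimates scalar.
Finally, writing a variance as a minimum over centers lets us compare variances in the same way as means, so no cross terms from recentering appear.

The proof does not require the latent dynamics to be closed.
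Reference~\cite{source} writes the minimizers as moments given $x$, which presupposes that these moments depend only on $z$.
We condition on $z$, as the losses prescribe.
The proof and both examples remain valid if $\mu$ and $\Sigma$ may depend on $x$ and one conditions on $x$ throughout.
When $\bar b$ is a function of $z$, we have $\Gamma=-\frac1K\Cov_zb_I$: the partial loss mistakes differences between patch drifts for noise.

Our analysis concerns population minimizers at a fixed time step.
Errors from finite data, from restricted network classes and from upsampling the snapshots require separate arguments.

\appendix

\section{Notation and Symbols}\label{app:notation}

Table~\ref{tab:symbols} relates our notation to that of Ref.~\cite{source}.

\begin{table}[h]
\begin{tabular}{@{}lll@{}}
\toprule
Symbol & Meaning & In Ref.~\cite{source}\\
\midrule
$x,\ z$ & Snapshot, latent state & $\mathbf x_t,\ \mathbf z_t$\\
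$Y$ & Full increment & $\Delta\mathbf z_t$\\
$Y_I$ & True patch increment & $\Delta\mathbf z_{t,\mathcal I}$ under $\hat q$\\
$W$ & Simulated patch increment & $\Delta\mathbf z_{t,\mathcal I}$ under $q$\\
$R$ & Additivity error & $\Delta\mathbf z_t-\frac1K\sum_{\mathcal I}\Delta\mathbf z_{t,\mathcal I}$\\
\bottomrule
\end{tabular}
\caption{Correspondence of notation.}
\label{tab:symbols}
\end{table}

\section{Theoretical Analysis}\label{app:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We identify the minimizers as conditional moments and then compare these moments.

\paragraph*{1. Derivation of minimizers.}
Let $V$ be $Y$ or $W$, and put $m=\E_zV$ and $S=\Cov_zV$.
For a vector $a$ and a positive definite matrix $A$, let $\lambda_1,\dots,\lambda_d>0$ be the eigenvalues of $A^{-1/2}SA^{-1/2}$.
Then
\begin{align}
&\E_z[-2\log\mathcal N(V;a,A)]\notag\\
&\quad=\log\det(2\pi A)+\tr(A^{-1}S)+|A^{-1/2}(a-m)|^2\notag\\
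&\quad=\log\det(2\pi eS)+\textstyle\sum_i(\lambda_i-1-\log\lambda_i)\notag\\
&\qquad+|A^{-1/2}(a-m)|^2.\label{eq:score}
\end{align}
The term $\log\det(2\pi eS)$ is integrable by (A2) and Eq.~\eqref{eq:nondeg}.
The other terms are nonnegative, and they all vanish exactly when $A=S$ and $a=m$.
The unique minimizers are therefore given by
\begin{equation}\label{eq:minimizers}
\begin{aligned}
\mu^*\dt&=\E_zY, &\quad \Sigma^*\dt&=\Cov_zY,\\
\mu^\dagger\dt&=\E_zW, & \Sigma^\dagger\dt&=\tfrac1K\Cov_zW.
\end{aligned}
\end{equation}

\paragraph*{2. Error analysis.}
Fix $z$ and a unit vector $v$.
Let $y,y_k,\bar y,w$ be the components of $Y,Y_k,\bar Y,W$ along $v$.
They all lie in $J=[-2M,2M]$.
For every $L$-Lipschitz function $f$ on $J$,
\begin{align}
|\E_zf(w)-\E_zf(y_I)|&\le2ML\,C_1\dt^2,\label{eq:lip1}\\
|\E_zf(y)-\E_zf(\bar y)|&\le L\,\E_z|R|.\label{eq:lip2}
\end{align}
The second bound holds because $|y-\bar y|\le|R|$.
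For the first, condition on $x$ and $I$.
Both expectations then integrate the function $u\mapsto f\bigl(v\cdot(\varphi(u)-\varphi(x_I))\bigr)$, one against $q_I$ and the other against $\hat q_I$.
Its range lies in an interval of length $2ML$, so (A3) gives the bound.

Take $f(s)=s$ in Eq.~\eqref{eq:lip1}.
Since $\E_zy_I=\E_z\bar y$, and $|\E_z(y-\bar y)|\le C_2\dt^2$ by (A4), we get $|\E_zy-\E_zw|\le(2MC_1+C_2)\dt^2$.
As $v$ is arbitrary, this is Eq.~\eqref{eq:drift}.

A variable $s$ with values in $J$ has variance $\min_{c\in J}\E_z(s-c)^2$, and each function $s\mapsto(s-c)^2$ with $c\in J$ is $8M$-Lipschitz on $J$.
Hence Eqs.~\eqref{eq:lip1} and~\eqref{eq:lip2} give
\begin{equation}\label{eq:variances}
\begin{aligned}
|\Var_zw-\Var_zy_I|&\le16M^2C_1\dt^2,\\
|\Var_zy-\Var_z\bar y|&\le8M\,\E_z|R|.
\end{aligned}
\end{equation}

It remains to compare $\bar y$ with $y_I$.
Let $c$ be their common mean given $z$, and expand $(\bar y-c)^2$ as a double sum.
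The diagonal terms have total expectation $\frac1K\Var_zy_I$, so
\begin{equation}\label{eq:diagonal}
\Var_z\bar y-\frac{\Var_zy_I}{K}=\frac1{K^2}\sum_{j\ne k}\E_z\bigl[(y_j-c)(y_k-c)\bigr].
\end{equation}
This identity holds for any $K$ bounded variables that are functions of $(x,x')$.
Now replace each $y_k$ by $\E_xy_k=v\cdot b_k\,\dt$.
This preserves $c$, and by (A1) it preserves every term on the right.
It therefore preserves the left side, which shows that
\[
\Var_z\bar y-\tfrac1K\Var_zy_I=\dt^2\,v^T\Gamma v .
\]
Together with Eq.~\eqref{eq:minimizers}, this yields
\begin{multline*}
\dt\;v^T(\Sigma^*-\Sigma^\dagger-\Gamma\dt)v\\
=(\Var_zy-\Var_z\bar y)-\tfrac1K(\Var_zw-\Var_zy_I).
\end{multline*}
The matrix is symmetric, so applying Eq.~\eqref{eq:variances} and maximizing over $v$ proves Eq.~\eqref{eq:diffusion}.

If $|b_k|\le B$, then $v^T\Gamma v$ is a difference of two numbers in $[0,B^2]$.
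Thus $\|\Gamma\|\le B^2$, and Eq.~\eqref{eq:rate} follows.
If $q=\hat q$ and $R=0$, take $C_1=C_2=0$ in Eqs.~\eqref{eq:drift} and~\eqref{eq:diffusion}.
\end{proof}

\section{Additional Proofs}\label{app:additional}

Neither argument in this appendix is used in the proof of Theorem~\ref{thm:main}.

\begin{proof}[Necessity of Eq.~\eqref{eq:nondeg}]
The first equality in Eq.~\eqref{eq:score} also holds for singular $S$.
With $a=m$ and $A=S+\varepsilon\,\mathrm{Id}$, it bounds the loss above by $\E\log\det(2\pi e(S+\varepsilon\,\mathrm{Id}))$.
Since $S$ is bounded, this decreases to $\E\log\det(2\pi eS)$ as $\varepsilon\downarrow0$, by monotone convergence.
If Eq.~\eqref{eq:nondeg} fails for $V$, the limit is $-\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:markov}]
Put $g(x)=\varphi(x)-\frac1K\sum_k\varphi(x_k)$, so that $R=g(x')-g(x)$.
Divide the time step into $n$ equal parts, with $n$ large.
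The Markov property and (A4) on each part give $|\E_xR|\le nC_2(\dt/n)^2$.
Letting $n\to\infty$ shows that $\E_xR=0$, so Theorem~\ref{thm:main} applies with $C_2=0$.

The next step is the standard argument that a stationary martingale is constant.
If $x$ has a stationary distribution, then $\E_xR=0$ implies
\[
\E|R|^2=\E|g(x')|^2-\E|g(x)|^2=0 .
\]
By absolute continuity, $R=0$ almost surely when $x\sim D$ as well.

An irreducible finite-state chain has a stationary distribution of full support, so this applies to every $D$.
A given patch changes within time $\dt$ with probability at most $r\dt$, whence $|b_k|\le2Mr$.
Equation~\eqref{eq:rate} with $C_2=0$ and $B=2Mr$ is Eq.~\eqref{eq:finite}.
\end{proof}

\begin{thebibliography}{9}

\bibitem{dietrich}
F.~Dietrich, A.~Makeev, G.~Kevrekidis, N.~Evangelou, T.~Bertalan, S.~Reich, and I.~G. Kevrekidis,
Learning effective stochastic differential equations from microscopic simulations: Linking stochastic numerics to deep learning,
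Chaos \textbf{33}, 023121 (2023).

\bibitem{han}
Z.~Han, M.~Chen, and Q.~Li,
Learning permutation-invariant macroscopic dynamics,
arXiv:2605.30812 (2026).

\bibitem{chenli}
M.~Chen and Q.~Li,
Learning macroscopic dynamics from partial microscopic observations,
in \emph{Advances in Neural Information Processing Systems} (2024), arXiv:2410.23938.

\bibitem{source}
M.~Chen, P.~Huang, K.~S. Novoselov, and Q.~Li,
Scalable learning of macroscopic stochastic dynamics,
arXiv:2511.12842 (2025). We refer to the version dated March 24, 2026.

\bibitem{dawid}
A.~P. Dawid and P.~Sebastiani,
Coherent dispersion criteria for optimal experimental design,
Ann. Statist. \textbf{27}, 65 (1999).

\bibitem{gneiting}
T.~Gneiting and A.~E. Raftery,
Strictly proper scoring rules, prediction, and estimation,
J. Amer. Statist. Assoc. \textbf{102}, 359 (2007).

\bibitem{anderson}
T.~W. Anderson and I.~Olkin,
Maximum-likelihood estimation of the parameters of a multivariate normal distribution,
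Linear Algebra Appl. \textbf{70}, 147 (1985).

\bibitem{cochran}
W.~G. Cochran,
\emph{Sampling Techniques}, 3rd ed. (Wiley, New York, 1977), Chap.~5.

\end{thebibliography}

\end{document}
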